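# The f-Adjusted Graph Laplacian: a Complete Characterization from Row Sums

Claude

*Autonomous unpublished manuscript*

This note has three sections. Section A reviews earlier work on the Complete Characterization of Kurras, von Luxburg and Blanchard (2014), which is their Theorem 4.3. Section B proves that theorem in full from the definitions, with the spectral theorem for real symmetric matrices as the only outside result. Section C compares the two proofs. Numbers prefixed by KLB refer to statements in their supplement.

## A. Earlier Work

We first outline the existing proof, and then credit the known techniques that appear in ours.

### A.1. The original proof

Kurras et al. (2014) determine when a diagonal perturbation of a normalized Laplacian is a multiple of another normalized Laplacian, that is, when $\mathcal L(W)+X=c\,\mathcal L(A)$. They show that $A$ must arise from $W$ by rescaling the edges according to a positive vector $\mathbf f$ and then correcting the selfloops.

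Their argument looks for $\mathbf f$ on the *left* side of the equation. The Perron-Frobenius theorem produces a candidate from $X$, and a semi-definiteness argument shows that this candidate has the correct Laplacian. A uniqueness lemma for connected graphs then identifies $A$ up to a scalar. This is the only proof we know. Graph Laplacian variants are also the subject of the dissertation of Kurras (2016), whose full text we have not been able to compare.

We read $\mathbf f$ off the *right* side instead: it is the degree vector of $A$ divided by $c$. With this choice the equation is solved by taking row sums, and the construction, verification and uniqueness steps all become unnecessary.

### A.2. Related techniques

Turning a Laplacian plus a diagonal term into a reweighted Laplacian, by means of a positive null vector, is known as the ground state transform or Doob transform. For graphs see Torki-Hamza (2012, Section 5) and Keller et al. (2017, Section 4.2). Ghosh et al. (2014, Section 3.4) discuss the special case of reweighting by the leading eigenvector of the adjacency matrix. Equation $(\star)$ below is a matrix form of this transform, and the "if" direction of Lemma B.1 amounts to the calculations in KLB-4.1 and KLB-4.2. Our point is that the same equation also gives the converse.

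The last clause of the theorem is itself a statement about a spectral radius. As in KLB-B.9, we reduce it to an eigenvector equation. We then prove the necessary symmetric case of the Perron-Frobenius theorem by taking absolute values of an extremal eigenvector. That argument is classical, see for example Ninio (1976) for positive matrices.

## B. Algebraic Characterization

After fixing the notation we prove two short, independent lemmas. The first solves the matrix equation. The second serves only the spectral clause of the theorem.

### B.1. Notation

Inequalities, absolute values and square roots of vectors are taken entry-wise. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius.

Let $\mathbb W_\ominus$ be the set of **weak graph matrices**: the real symmetric $n\times n$ matrices with non-negative off-diagonal entries and positive row sums. Those with a non-negative diagonal form the set $\mathbb W$ of **graph matrices**. The normalized Laplacian of $A\in\mathbb W_\ominus$ is

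$$\mathcal L(A):=D_A^{-1/2}(D_A-A)D_A^{-1/2},\qquad D_A:=\operatorname{diag}(A\mathbf 1).$$

Throughout, fix $W=[w_{ij}]\in\mathbb W$, and let $\mathcal G(W)$ be the graph with an edge $ij$ whenever $w_{ij}>0$. Put

$$N:=D_W^{-1/2}\,W\,D_W^{-1/2},\qquad\text{so that}\qquad \mathcal L(W)=I-N.$$

For $\mathbf f\in\mathbb R^n_{>0}$ and $c>0$ put $F:=\operatorname{diag}(\mathbf f)$ and

$$\tilde W_{\mathbf f}:=F^{1/2}NF^{1/2},\qquad \tilde D_{\mathbf f}:=\operatorname{diag}(\tilde W_{\mathbf f}\mathbf 1),\qquad \overline W_{\mathbf f,c}:=\tilde W_{\mathbf f}-\tilde D_{\mathbf f}+cF.$$

In particular $\tilde W_{\mathbf 1}=N$. The diagonal of $\tilde D_{\mathbf f}$ is positive, because $N$ is non-negative and has no zero row. The **$(\mathbf f,c)$-adjusted** matrix $\overline W_{\mathbf f,c}$ is symmetric, is non-negative off the diagonal and has row sums $c\mathbf f$. Hence it lies in $\mathbb W_\ominus$.

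### B.2. Row sums determine the solution

**Lemma B.1 (Row Sums).** *Let $A\in\mathbb W_\ominus$, $c>0$ and $Z\in\operatorname{diag}(\mathbb R^n)$, and set $\mathbf f:=A\mathbf 1/c$. Then*

$$Z-N=c\,\mathcal L(A)\quad\Longleftrightarrow\quad Z=\tilde D_{\mathbf f}F^{-1}\ \text{ and }\ A=\overline W_{\mathbf f,c}.$$

*Proof.* Since $D_A=cF$, we have $c\,\mathcal L(A)=F^{-1/2}(cF-A)F^{-1/2}$. Multiplying by $F^{1/2}$ from the left and from the right therefore turns $Z-N=c\,\mathcal L(A)$ into the equivalent equation

$$ZF-\tilde W_{\mathbf f}=cF-A.\tag{$\star$}$$

The right side has zero row sums and $ZF$ is diagonal, so $(\star)$ forces $ZF=\tilde D_{\mathbf f}$. Given $ZF=\tilde D_{\mathbf f}$, equation $(\star)$ says precisely that $A=\overline W_{\mathbf f,c}$. □

### B.3. Positive eigenvectors belong to the spectral radius

**Lemma B.2 (Symmetric Perron-Frobenius).** *Let $\mathcal G(W)$ be connected and $Z\in\operatorname{diag}(\mathbb R^n_{>0})$. Then $r:=\rho(Z^{-1}N)$ is a simple eigenvalue of $Z^{-1}N$. It has a positive eigenvector, and no other eigenvalue has one.*

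*Proof.* Conjugation by $Z^{1/2}$ preserves eigenvalues, multiplicities and positivity of eigenvectors. We may thus replace $Z^{-1}N$ by $S=[s_{ij}]:=Z^{-1/2}NZ^{-1/2}$, which is symmetric and non-negative and has the same zero pattern as $W$. By the spectral theorem, $r$ or $-r$ is an eigenvalue of $S$, and $\|S\mathbf y\|\le r\|\mathbf y\|$ for all $\mathbf y$.

Let $\mathbf x$ be any real eigenvector for $r$ or $-r$. Then

$$0\le r|\mathbf x|=|S\mathbf x|\le S|\mathbf x|.$$

If the last inequality were strict in some entry, $\mathbf y=|\mathbf x|$ would violate the norm bound. Hence $S|\mathbf x|=r|\mathbf x|$. If $x_i=0$, this gives $\sum_j s_{ij}|x_j|=0$, so $\mathbf x$ vanishes at all neighbors of $i$, and by connectedness everywhere. Therefore $\mathbf x$ has no zero entry, and $|\mathbf x|$ is a positive eigenvector for $r$.

An eigenspace of dimension at least two contains an eigenvector with a zero entry, so the eigenspace of $r$ is a line. As $S$ is symmetric, $r$ is simple. Eigenvectors for other eigenvalues are orthogonal to $|\mathbf x|$, so they are not positive. □

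### B.4. The complete characterization

The following is Theorem 4.3 of Kurras et al. (2014). It contains their Theorem B.11 as the connected case.

**Theorem B.3 (Complete Characterization).** *Let $W\in\mathbb W$ satisfy $\mathcal L(W)\ne0$. The triples $(X,A,c)\in\operatorname{diag}(\mathbb R^n)\times\mathbb W_\ominus\times\mathbb R$ with*

$$\mathcal L(W)+X=c\,\mathcal L(A)$$

*are described as follows.*

*(i) None of them has $c\le0$.*

*(ii) For each $c>0$ they are exactly those with $A=\overline W_{\mathbf f,c}$ and $X+I=\tilde D_{\mathbf f}F^{-1}$, where $\mathbf f$ ranges over $\mathbb R^n_{>0}$.*

*(iii) If $\mathcal G(W)$ is connected, then*

$$\{\tilde D_{\mathbf f}F^{-1}\mid \mathbf f\in\mathbb R^n_{>0}\}=\{Z\in\operatorname{diag}(\mathbb R^n_{>0})\mid\rho(Z^{-1}\tilde W_{\mathbf 1})=1\}.$$

*For each $Z$ in this set, $1$ is a simple eigenvalue of $Z^{-1}\tilde W_{\mathbf 1}$, and $Z=\tilde D_{\mathbf f}F^{-1}$ holds if and only if $\sqrt{\mathbf f}$ is an eigenvector for it. In particular, $Z$ determines $\sqrt{\mathbf f}$ up to a positive factor.*

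*Proof.* (i) A diagonal $W$ has $\mathcal L(W)=0$, so $w_{ij}>0$ for some $i\ne j$. The $(i,j)$ entry of $\mathcal L(W)+X$ is then negative, while that of $\mathcal L(A)$ is non-positive. Hence $c>0$.

(ii) With $Z:=X+I$ the equation reads $Z-N=c\,\mathcal L(A)$. By Lemma B.1 every solution has the stated form. Conversely, for any $\mathbf f\in\mathbb R^n_{>0}$ the matrix $A=\overline W_{\mathbf f,c}\in\mathbb W_\ominus$ has $A\mathbf 1/c=\mathbf f$, so the same lemma shows that the stated triple is a solution.

(iii) The $i$-th diagonal entry of $\tilde D_{\mathbf f}F^{-1}$ is $(N\sqrt{\mathbf f})_i/\sqrt{f_i}>0$. Thus, for $Z\in\operatorname{diag}(\mathbb R^n_{>0})$,

$$Z=\tilde D_{\mathbf f}F^{-1}\quad\Longleftrightarrow\quad Z^{-1}N\sqrt{\mathbf f}=\sqrt{\mathbf f}.$$

By Lemma B.2, such an $\mathbf f\in\mathbb R^n_{>0}$ exists if and only if $\rho(Z^{-1}N)=1$, and then the eigenvalue $1$ is simple. □

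**Remark 1.** For fixed $c>0$, the map $\mathbf f\mapsto(X,A)$ in (ii) is a bijection onto the set of solutions. Its inverse is $\mathbf f=A\mathbf 1/c$, whether or not the graph is connected.

**Remark 2.** The proof of Lemma B.1 uses neither symmetry nor the signs of individual entries. With the formulas of Section B.1 as definitions, part (ii) therefore remains true when $W$ and $A$ range over all real $n\times n$ matrices with positive row sums. This includes directed and signed graphs with positive degrees.

## C. Comparison of the Proofs

The original proof depends on eleven auxiliary statements: KLB-B.1 to B.3, B.5 to B.10, 4.1 and 4.2. It also quotes the Perron-Frobenius theorem and the standard facts on the semi-definiteness and kernel of a normalized Laplacian. Section B uses two lemmas, proves both, and assumes none of these results. The table shows which steps have been removed.

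| Task in solving the equation | Kurras et al. (2014) | Section B |
|---|---|---|
| Show that $X+I$ has a positive diagonal | argument on isolated vertices (KLB-B.10) | not needed in advance |
| Find $\mathbf f$ | Perron vector for a rescaled matrix $\alpha(X+I)$ (KLB-B.9, B.10) | $\mathbf f=A\mathbf 1/c$ |
| Show that $\alpha=1$ | semi-definiteness for weak graph matrices, then two contradictions (KLB-B.7, B.10) | no rescaling occurs |
| Recover $A$ from its Laplacian | one-dimensional kernel (KLB-B.7, B.8) | $(\star)$ is linear in $A$ |
| Allow $c\ne1$ | reduction to $c=1$ (KLB-B.6, 4.1) | no case distinction |
| Allow disconnected graphs | component by component | no case distinction |

In particular, parts (i) and (ii), which list all solutions, now need only matrix arithmetic. Eigenvalues and connectedness enter only in part (iii), whose statement mentions them.
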